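# Undecidability of Joint Safety and Stability for Controllable Linear Systems with $n\ge 6$ States and Fewer than $n$ Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control Lyapunov functions (CLFs) and control barrier functions (CBFs) are usually found separately, and one would like to know when a joint certificate exists. We show that no algorithm answers this question, even for a fixed linear plant. Take any controllable linear system with rational coefficients, $n\ge6$ states and fewer than $n$ inputs, such as a point mass in three-dimensional space. Given a polynomial CBF, it is undecidable whether its safe set admits a control Lyapunov-barrier function, a strictly compatible CLF-CBF pair, or a locally Lipschitz safe stabilizing controller. This holds even if the CBF is strict, the safe set is diffeomorphic to a ball, every safe state can be steered safely to the origin, and the answer survives all perturbations of the drift and the CBF below a known, instance-dependent margin. With $n$ independent inputs, in contrast, the answer for such sets is always positive. We also rule out computable bounds on the degree of joint certificates. Finally, we extend the undecidability result to smooth computable control-affine systems with $n\ge6$, a controllable linearization, and an involutive input distribution of constant rank less than $n$.

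## I. Introduction

A controller for a safety-critical system must bring the state to its target without leaving a prescribed set. A CLF certifies that convergence is achievable, and a CBF does the same for safety. Achieving both calls for a joint certificate, such as a compatible CLF-CBF pair or a control Lyapunov-barrier function (CLBF). Converse theorems aim to tell the designer when the search for one can succeed. Ideally they would provide a checkable necessary and sufficient condition and a bound on the complexity of the certificate. This paper shows that neither exists for many of the most common plants.

*Literature Review:* Mestres and Cortés [1] ask when a CLBF or a strictly compatible pair exists, and whether a CLF and a CBF suffice. Their Theorem V.3(i) gives a positive answer for a compact safe set that has a strictly safe controller and, separately, a stabilizing one. Example IV.1 below shows that this statement cannot hold as written. Other converse results and constructions [2]–[5] assume some form of joint feasibility. For linear systems, there are positive results for convex invariant sets [6] and an exact condition for linear feedback under high-order CBF constraints [7]. Necessary conditions based on bounded obstacles or on the Euler characteristic appear in [8]–[10].

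Many control problems are undecidable when the dynamics are part of the input [11], [12]. Robustness often changes the picture: robustly safe systems with bounded safe sets have barrier certificates [13], and robustness assumptions can make verification algorithms terminate [14]. Our result concerns a fixed plant and robust instances.

The closest earlier work is in topology. Markov [15] and S. P. Novikov (see [16]) used undecidable problems about groups to show that manifolds, and even spheres of dimension at least five, cannot be recognized. Nabutovsky [17] derived noncomputable lower bounds for geometric quantities from such results. We borrow both ideas. However, all our safe sets are balls, so the obstruction has to come from the dynamics. We obtain it from Ważewski's retraction principle [18]. We also use the observability canonical form [19] and the device of multiplying handles by a circle, as in Asimov's round handles [20].

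*Statement of Contributions:* We study compact safe sets given by strict CBFs.

1. For a controllable linear system, we show that all such sets diffeomorphic to a ball admit a joint certificate if and only if $\operatorname{rank}B=n$.
2. For every controllable pair $(A,B)$ with computable entries, $n\ge6$ and $\operatorname{rank}B<n$, we show that the existence of a joint certificate is undecidable. The instances are robust, and every safe state can be steered safely to the origin. The negative instances also exclude time-varying and dynamic controllers whose trajectories depend continuously on the initial state.
3. For such pairs with rational entries, we rule out computable bounds on the degree of a certificate, and on the Lipschitz constant and settling time of a controller taken together.
4. We extend the undecidability result to smooth computable control-affine systems with $n\ge6$, a controllable linearization, and an involutive input distribution of constant rank less than $n$.

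The safe sets we construct constrain the full state, and the degree of their CBFs is not fixed. Table I lists the results.

| Result | Assumptions | Statement |
|---|---|---|
| Prop. IV.2 | controllable linear, $\mathcal C$ a ball | CLBF always exists iff $\operatorname{rank}B=n$ |
| Thm. V.1 | also computable, $n\ge6$, $\operatorname{rank}B<n$ | existence is robustly undecidable |
| Cor. VI.1 | also rational entries | no computable complexity bounds |
| Thm. VI.2 | nonlinear, as in item 4 | existence is undecidable |

*Table I. Main results.*

## II. Preliminaries

### A. Notation

Smooth means $C^\infty$. We write $dV$ for the differential of $V$ and $L_FV=dV\cdot F$. A set *is a ball* if it is diffeomorphic to the closed unit ball of $\mathbb R^n$. We consider systems
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m, \tag{1}$$
with $f,g$ locally Lipschitz and $f(0)=0$. A *trajectory* is a solution for some locally bounded measurable input.

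### B. Certificates of Safety and Stability

Let $h$ be smooth, with $h(0)>0$ and $h(x)\to-\infty$ as $\|x\|\to\infty$. Its safe set is the compact set $\mathcal C=\{h\ge0\}$. We call $h$ a **strict CBF** if some locally Lipschitz controller $k$ satisfies
$$L_{f+gk}h>0\quad\text{on }\{h=0\}. \tag{2}$$
By compactness, $L_{f+gk}h+\lambda h>0$ on $\mathcal C$ for large $\lambda$, so $h$ is a CBF in the usual sense.

**Definition II.1** *(Joint certificates, cf. [1], [21]):*

(a) A **CLF** on an open set $\Gamma\supset\mathcal C$ is a positive definite $C^1$ function $V$, proper in $\Gamma$, for which each $x\neq0$ has an input with $dV\cdot(f+gu)\le-W(x)$, where $W$ is positive definite. Let $h'$ be a $C^1$ function with the same sign as $h$. The pair $(V,h')$ is **strictly compatible** if, for some extended class $\mathcal K_\infty$ function $\alpha$, each $x\in\mathcal C\setminus\{0\}$ has an input with
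$$dV\cdot(f+gu)<-W,\qquad dh'\cdot(f+gu)>-\alpha(h').$$

(b) A **CLBF** is a proper, lower-bounded $C^1$ function $\bar V$ with the following properties. It is positive outside $\mathcal C$. The set $\mathcal U=\{\bar V\le0\}$ is nonempty, and $\mathcal C\setminus\mathcal U$ and $\mathbb R^n\setminus\mathcal C$ have disjoint closures. Finally, $\inf_u d\bar V\cdot(f+gu)<0$ on $\mathcal C\setminus\{0\}$.

(c) A **safe stabilizing controller** is a locally Lipschitz feedback under which $\mathcal C$ is forward invariant and the origin is asymptotically stable and attracts $\mathcal C$.

Our negative results exclude the following weaker object.

**Definition II.2** *(Safe planner):* Let $\mathcal O$ be an open neighborhood of the origin. A **safe planner** to $\mathcal O$ is a continuous map $P:\mathcal C\times[0,T]\to\mathcal C$ such that each $P(x,\cdot)$ is a trajectory that starts at $x$ and meets $\mathcal O$.

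**Lemma II.3** *(Controllers, certificates and planners):* Let $h$ be a strict CBF.

(i) If a safe stabilizing controller satisfies (2), there exist a CLF strictly compatible with $h$ and a CLBF.

(ii) If there is a strictly compatible pair, a CLBF or a safe stabilizing controller, there is a safe planner to every $\mathcal O$.

*Proof.* (i) Let $F$ be the closed loop. By [22, Thm. 4.17], its region of attraction carries a smooth, proper, positive definite $V$ with $L_FV\le-2W$ for a positive definite $W$. Then $(V,h)$ is strictly compatible.

For the CLBF we use a product, in the spirit of [5]. Modify $V$ away from $\mathcal C$ so that it is smooth and bounded on $\mathbb R^n$, and let $M=1+\sup V$. Choose $c>0$ with $L_Fh>0$ on $\{0\le h\le c\}$. Let $\sigma$ be smooth and nondecreasing, equal to the identity on $(-\infty,c/2]$ and constant on $[c,\infty)$. Then $\bar V=-\sigma(h)(M-V)$ is proper and lower-bounded, $\mathcal U=\mathcal C$, and
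$$L_F\bar V=-\sigma'(h)(M-V)L_Fh+\sigma(h)L_FV<0\quad\text{on }\mathcal C\setminus\{0\}.$$

(ii) A CLBF is positive outside $\mathcal C$ and nonpositive in $\mathcal C$ near $\partial\mathcal C$, and its differential does not vanish on $\partial\mathcal C$. Hence $-d\bar V$ is a positive multiple of $dh$ there. The same is true of $dh'$ for a strictly compatible pair. In both cases there is a $C^1$ function $V$ such that
$$\forall x\in\mathcal C\setminus\{0\}\ \ \exists u:\quad dV\cdot(f+gu)<0,\ \text{ and }\ dh\cdot(f+gu)>0\text{ if }h(x)=0. \tag{3}$$
We may assume $\mathcal O\subset\operatorname{Int}\mathcal C$. A partition of unity gives a smooth feedback satisfying these inequalities on the compact set $\mathcal C\setminus\mathcal O$. Its flow preserves $\mathcal C$ and meets $\mathcal O$ within a uniform time. For a safe stabilizing controller, a uniform time exists by compactness and continuous dependence on initial conditions. ∎

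The last argument applies to any time-varying or dynamic controller whose trajectories stay in $\mathcal C$, converge to the origin and depend continuously on $x(0)$.

### C. Tools from Computability and Topology

Fix a finitely presented group $\Pi$ with unsolvable word problem, which exists by the Novikov–Boone theorem [23]. The words $w$ with $w=1$ in $\Pi$ can be enumerated by an algorithm, and the remaining words cannot. We also use Tarski's theorem that first-order statements about real polynomial inequalities with rational coefficients are decidable [24].

A smooth map is *computable* if an algorithm approximates it and its derivatives on compact sets to any precision [25]. Compositions, flows and inverses of diffeomorphisms preserve computability. A true strict inequality between computable functions, on a compact set given by nonstrict computable inequalities, can be verified in finite time. Hence rational data subject to finitely many such conditions can be found *by search* whenever they exist. Constants that do not depend on $w$ are built into our algorithms.

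We use the following standard facts; see [26] for (F1)–(F3).

- **(F1)** In a manifold of dimension at least four, homotopic embedded circles are ambient isotopic. So are embedded arcs that are homotopic with fixed endpoints. Tubular neighborhoods are unique up to isotopy.
- **(F2)** Gluing manifolds along a compact domain in their boundaries and rounding corners gives a result that depends only on the isotopy class of the gluing. Attaching a collar $M\times[0,1]$ along $M\times\{0\}$ does not change a manifold.
- **(F3)** A 1-handle and a 2-handle cancel if the attaching circle of the latter meets the belt sphere of the former once, transversally.
- **(F4)** Every finite 2-complex is homotopy equivalent to a two-dimensional polyhedron in $\mathbb R^4$ (Stallings; see [27]). Taking a smooth regular neighborhood gives, for each $d\ge4$, a compact connected smooth domain $N\subset\mathbb R^d$ with $\pi_1(N)=\Pi$. Since the polyhedron has codimension at least two, $\partial N$ is connected and $\pi_1(\partial N)\to\pi_1(N)$ is onto.

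## III. Problem Statement

Fix a controllable system $\dot x=Ax+Bu$. It has a global quadratic CLF. Suppose that we are also given a strict CBF whose safe set is a ball. We ask the following versions of problems (P2) and (P3) of [1].

- **(Q1)** Must a joint certificate exist?
- **(Q2)** Can its existence be decided, at least when the instance is robust and every safe state can be steered safely to the origin?
- **(Q3)** When a certificate exists, can its complexity be bounded in terms of the data?

Discarding redundant inputs and making linear changes of state, input and feedback, we may use the Brunovský form [28]
$$\dot x_{i,j}=x_{i,j+1}\ \ (j<r_i),\qquad \dot x_{i,r_i}=u_i,\qquad r_1\ge\dots\ge r_m. \tag{4}$$
These changes are computable if $A$ and $B$ are. Note that $\operatorname{rank}B<n$ if and only if $r_1\ge2$.

## IV. Separate Certificates Do Not Imply Joint Ones

The next example answers (Q1). It also introduces our main mechanism: a thin part of a safe set may be passable in one direction only.

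**Example IV.1** *(A safe ball with a one-way passage):* Suppose $r_1\ge2$. Let $z=x_{1,1}$ and $\varphi(z)=-z(z-1)(z-2)$. Let $y$ consist of $y_1=x_{1,2}-\varphi(z)$, its first $r_1-2$ time derivatives, and the states of the other chains. Then $(z,y)$ are global polynomial coordinates. A polynomial feedback gives
$$\dot z=\varphi(z)+y_1,\qquad \tfrac{d}{dt}\,y^TSy\le-y^TSy$$
for some positive definite $S$. Define
$$h=1-\tfrac14(z-1)^2-\epsilon^{-2}y^TSy,$$
with $\epsilon$ so small that $|y_1|<1/4$ on $\mathcal C$. Then $\mathcal C$ is a ball and $h(0)>0$. On $\partial\mathcal C$, with $v=(z-1)^2\le4$,
$$\dot h\ge\tfrac12v(v-1)+1-\tfrac14v-|y_1|\ge\tfrac{23}{32}-\tfrac14>0.$$
Thus $h$ is a strict CBF, and all hypotheses of [1, Thm. V.3(i)] hold. However, on $\mathcal C\cap\{z=3/2\}$ we have $\dot z>3/8-1/4>0$ for every input. No safe trajectory from $(z,y)=(2,0)$ approaches the origin. By Lemma II.3, there is no CLBF and no strictly compatible pair. △

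**Proposition IV.2** *(When separate certificates suffice):* Let $(A,B)$ be controllable. Every ball that is the safe set of a strict CBF admits a CLBF if and only if $\operatorname{rank}B=n$. The same holds for strictly compatible pairs.

*Proof.* Necessity is Example IV.1. If $\operatorname{rank}B=n$, every smooth vector field is a closed loop. Choose a diffeomorphism from $\mathcal C$ to the unit ball that fixes the origin. Pull back the field $-x$, extend it smoothly to $\mathbb R^n$, and apply Lemma II.3(i). ∎

In Example IV.1, some safe states cannot reach the origin at all. One might hope that excluding this leads to a usable criterion. The next section shows that it does not.

## V. Undecidability for Linear Systems

To express robustness, we consider
$$\dot x=Ax+\rho(x)+Bu,\qquad\rho(0)=0. \tag{5}$$

**Theorem V.1** *(Robust undecidability of joint certificates):* Let $(A,B)$ be controllable, with computable entries, $n\ge6$ and $\operatorname{rank}B<n$. There are an open neighborhood $\mathcal O$ of the origin and an algorithm that maps each word $w$ to a polynomial $h_w\in\mathbb Q[x]$ and a rational $\delta_w>0$ with the following properties. Let $\rho$ be $\delta_w$-Lipschitz, let $h$ be smooth with $|h-h_w|+\|dh-dh_w\|\le\delta_w$ on $\mathbb R^n$, and let $\mathcal C=\{h\ge0\}$. Then, for system (5):

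(i) $h$ is a strict CBF, $\mathcal C$ is a ball containing $\mathcal O$, and there is a global quadratic CLF;

(ii) from every point of $\mathcal C$ starts a trajectory that stays in $\mathcal C$ and converges to the origin;

(iii) if $w=1$ in $\Pi$, there exist a safe stabilizing controller with exponential convergence, a CLF strictly compatible with $h$, and a CLBF;

(iv) if $w\ne1$ in $\Pi$, there is no safe planner to $\mathcal O$, and hence no safe stabilizing controller, strictly compatible pair or CLBF.

The safe set consists of a body around the origin, a one-way neck, and a chamber behind the neck. A planner must deform the chamber into the neck, and we arrange for this to be possible exactly when $w=1$. Section V-A supplies the dynamics, Section V-B the geometry, and Section V-C completes the proof.

### A. Closed Loops Near a Periodic One

For a smooth vector field $G$ on $\mathbb R^n$, define in the coordinates (4)
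$$\Psi_G=\big(L_G^{\,j-1}x_{i,1}\big)_{i,\ j\le r_i},\qquad \kappa_G=\big(L_G^{\,r_i}x_{i,1}\big)_i .$$
By construction,
$$d\Psi_G\cdot G=A\Psi_G+B\kappa_G. \tag{6}$$
On any open set where $G$ is a closed loop of (4), $\Psi_G$ is the identity.

**Lemma V.2** *(A periodic closed loop):* Under the hypotheses of Theorem V.1, there are a matrix $R=A+BK$, a point $p$ and a quadratic form $\gamma$ such that:

(i) $e^{2\pi R}=I$, the orbit $e^{tR}p$ has least period $2\pi$, and $\gamma=1$ on this orbit;

(ii) for every $\epsilon$ there is a quadratic form $\gamma_\epsilon$ with $d\gamma_\epsilon\cdot B=0$ such that $\gamma_\epsilon\circ\Psi_G=\gamma$ on any open set where $G(x)=Rx-\epsilon x$.

*Proof.* There are three cases. In the first two, assign to each chain of length $r$ the simple eigenvalues $\pm\mathrm i,\dots,\pm\lfloor r/2\rfloor\mathrm i$, together with $0$ if $r$ is odd.

If $r_1\ge3$, take the orbit with $x_{1,1}=\cos t$ and the other chains at rest. Let $\gamma=x_{1,1}^2+x_{1,2}^2$ and $\gamma_\epsilon=x_{1,1}^2+(x_{1,2}+\epsilon x_{1,1})^2$. Property (ii) holds because $L_Gx_{1,1}=x_{1,2}-\epsilon x_{1,1}$.

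If $r_1=r_2=2$, take $x_{1,1}=\cos t$, $x_{2,1}=\sin t$ and the other chains at rest. Let $\gamma=\gamma_\epsilon=x_{1,1}^2+x_{2,1}^2$.

Otherwise $r_1=2$ and the other states $y_1,\dots,y_{n-2}$ are single integrators. Choose
$$\dot x_{1,2}=y_1,\quad\dot y_1=-x_{1,2},\quad\dot y_2=-y_3,\quad\dot y_3=y_2,\quad\dot y_l=0\ \ (l>3).$$
Take the orbit with $x_{1,1}=1$, $(y_2,y_3)=(\cos t,\sin t)$ and all other states zero. Let $\gamma=\gamma_\epsilon=x_{1,1}^2$. ∎

In the rest of this section, norms and gradients refer to an inner product preserved by $e^{tR}$, obtained by averaging and scaled so that $|p|=1$. *Invariant* and *equivariant* refer to this circle action.

**Lemma V.3** *(Nearby fields are conjugate to closed loops):* There is $\epsilon_0>0$ with the following property. Let $G$ be smooth, with $G(0)=0$, $G(x)=Rx$ for $|x|\ge11$, and $\|G-Rx\|_{C^n}<\epsilon_0$. Then $\Psi_G$ is a diffeomorphism of $\mathbb R^n$ that fixes the origin and carries $G$ to a smooth closed loop $F_G=Ax+Bk_G(x)$. The maps $\Psi_G^{\pm1}$ and $F_G$ depend continuously in the $C^1$ norm on $G$ in the $C^n$ norm.

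*Proof.* The maps $\Psi_G$ and $\kappa_G$ are polynomial in the derivatives of $G$ of order less than $n$. Where $G=Rx$ locally, they equal $x$ and $Kx$. For small $\epsilon_0$ we therefore have $\|d\Psi_G-I\|\le1/2$ everywhere, so $\Psi_G$ is a diffeomorphism. By (6), $k_G=\kappa_G\circ\Psi_G^{-1}$ has the required properties. ∎

The next lemma provides a robustness margin that depends on the Lipschitz constant of a closed loop and not on its rate of convergence. This matters because the rate will have no computable lower bound.

**Lemma V.4** *(Compensating small errors):* Given an integer $L$, one can compute $c$ such that the following holds for $\delta\le1/c$. Let $\rho$ be $\delta$-Lipschitz, and let $F=Ax+Bk(x)$ be $L$-Lipschitz, with $k$ Lipschitz and $k(0)=0$.

(i) There are a closed loop $\tilde F$ of (5) with Lipschitz feedback and a bi-Lipschitz homeomorphism $\Phi$ that conjugates the flow of $F$ to that of $\tilde F$, with
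$$|\Phi^{-1}(x)-x|+|\tilde F(x)-F(x)|\le c\delta|x|.$$

(ii) Let $\xi:[0,\infty)\to\{|x|\le12\}$ be Lipschitz and eventually zero, with $|\dot\xi-F(\xi)|\le\delta$ a.e. Then (5) has a trajectory with $x(0)=\xi(0)$, $x(t)\to0$ and $|\dot x-F(x)|\le c\delta$ a.e.

*Proof.* By controllability, there are smooth matrix functions $D,E$ on $[0,1]$ with $\dot D=AD+BE$, $D(0)=I$ and $D(1)=0$. For locally bounded measurable $e$, the functions
$$y(t)=\int_0^1D(\sigma)e(t-\sigma)\,d\sigma,\qquad v(t)=\int_0^1E(\sigma)e(t-\sigma)\,d\sigma \tag{7}$$
satisfy $\dot y=Ay+Bv+e$. All constants implicit in $O(\delta)$ below are computable from $L$.

(i) Let $\phi_t$ be the flow of $F$, which is $e^{L|t|}$-Lipschitz. Consider the equation
$$\psi(x)=\int_0^1D(\sigma)\,\rho\big((\mathrm{id}+\psi)(\phi_{-\sigma}x)\big)\,d\sigma .$$
The $\frac12$-Lipschitz maps vanishing at the origin form a complete space under the distance $\sup|\psi_1-\psi_2|/|x|$. For small $\delta$, the right-hand side is a contraction of this space whose values are $O(\delta)$-Lipschitz. Let $\psi$ be its fixed point, let $\kappa$ be the same integral with $E$ in place of $D$, and put $\Phi=\mathrm{id}+\psi$.

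By (7), $t\mapsto\Phi(\phi_tx)$ solves (5) with input $(k+\kappa)(\phi_tx)$. So the feedback $(k+\kappa)\circ\Phi^{-1}$ gives the conjugacy. The estimate follows from $\tilde F\circ\Phi-F=A\psi+B\kappa+\rho\circ\Phi$.

(ii) Put $e=\rho(\xi+y)-(\dot\xi-F(\xi))$ for $t\ge0$ and $e=0$ for $t<0$. The first equation in (7) is then a contraction for $y$ in the supremum norm. Its solution has $y(0)=0$ and $y,v=O(\delta)$. The curve $x=\xi+y$ solves (5) with input $k(\xi)+v$, which gives the estimate. Since $\xi$ is eventually zero, $\limsup|y|\le O(\delta)\limsup|y|$. Hence $y\to0$. ∎

We now fix the one-way drift. Let $a\ge0$ be a smooth computable function, supported in $[2,7]$ and equal to $1$ near $[3,6]$. Fix a rational $\epsilon>0$ such that Lemma V.3 applies to
$$G_1(x)=Rx-\epsilon\,a(|x|)\,x .$$
On the orbit of $p$ we have $d\gamma\cdot(Rx-\epsilon x)=-2\epsilon$. By homogeneity, this orbit lies in an open invariant cone $\mathcal W$ such that, at the nonzero points of its closure,
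$$\tfrac12|x|^2<\gamma(x)<2|x|^2,\qquad d\gamma(x)\cdot(Rx-\epsilon x)<0. \tag{8}$$

Put $d=n-2\ge4$ and let $\mathcal D$ be the open unit ball of $\mathbb R^d$. The circle acts freely on the orbit of $p$. Shrinking $\mathcal W$, we therefore have computable coordinates on it,
$$x=s\,e^{\theta R}\omega(q),\qquad(s,q,\theta)\in(0,\infty)\times\mathcal D\times S^1 .$$
Here $s=|x|$, and $\omega$ parametrizes a small disk in the unit sphere transverse to the orbit.

### B. A Ball That Encodes a Word

Take $N\subset\mathcal D$ as in (F4). Attach a small 1-handle $\mathcal T$ with core arc $\ell$ to obtain a smooth domain $X=N\cup\mathcal T\subset\mathcal D$. Then $\pi_1(X)=\Pi*\langle b\rangle$, where $b$ runs once along $\ell$.

Choose a smooth $\beta:\mathbb R^d\to[0,1]$ that vanishes outside $\operatorname{Int}X$, increases from $0$ to $1$ as a function of the coordinate of a collar of $\partial X$, and equals $1$ on the rest $X'$ of $X$. We require $d\beta\ne0$ where $0<\beta<1$. Let $j:X\to\operatorname{Int}X'$ be an embedding obtained by pushing along a slightly larger collar. We use it to identify $\pi_1(j(X))$ with $\pi_1(X)$. These data do not depend on $w$, and by approximation they can be taken computable. Define
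$$b_w=(bw)\,b\,(bw)^{-1}\in\Pi*\langle b\rangle .$$

**Lemma V.5** *(Embedding a word):* Given $w$, one can compute a polynomial embedding $\iota:X\to\operatorname{Int}X'$ with the following property. After a compactly supported isotopy of $\operatorname{Int}X'$, it agrees with $j$ on $N$, and the induced map on $\pi_1(X)$ fixes $\Pi$ and sends $b$ to $b_w$.

*Proof.* By (F4), the generators of $\Pi*\langle b\rangle$ are represented by fixed loops in $\operatorname{Int}X'\setminus j(N)$. Inserting a concatenation of these loops into $j\circ\ell$ gives a computable path $\ell_w$ that represents $b_w$.

Search for a rational polynomial embedding $\iota:X\to\operatorname{Int}X'$ that is $C^1$-close to $j$ on $N$ and has $\iota\circ\ell$ uniformly close to $\ell_w$. For small tolerances, independent of $w$, isotopy extension gives the stated property. The conditions are verifiable: a nonvanishing Jacobian gives a computable radius of injectivity, and injectivity for the remaining pairs of points is a strict inequality.

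The search ends. Indeed, perturb $\ell_w$ to an embedded arc, extend $j|_N$ over $\mathcal T$ by a tube around this arc, and approximate the result in $C^1$ by a polynomial map. ∎

Let $\tau=\beta+\beta\circ\iota^{-1}$, where the second term is zero outside $\iota(X)$. This function is smooth, and its only critical values are $0,1,2$. Fix a smooth computable $\vartheta$ with
$$\vartheta=-1\text{ on }[0,1],\quad\vartheta=\tfrac32\text{ on }[2,8],\quad\vartheta(9)=\tfrac12,\quad\vartheta=3\text{ on }[10,\infty),$$
and $\vartheta'\neq0$ elsewhere. Let $\zeta:[0,\infty)\to[0,1]$ be a smooth computable cutoff, equal to $0$ near $0$ and to $1$ on $[1,\infty)$. Define
$$H(x)=\zeta(s)\tau(q)-\vartheta(s),$$
where the first term is zero outside $\mathcal W$. Put $\Omega_c=\{H\ge c\}$ and $\mathcal S=\{|H|\le\frac14\}$.

The function $H$ is smooth and invariant. It satisfies $H\ge1$ for $s\le1$ and $H\le-1$ for $s\ge10$. Moreover,
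$$\partial_sH\le0\ \text{ for }1\le s\le2,\qquad\partial_sH=0\ \text{ for }2\le s\le8. \tag{9}$$
The critical values of $\tau$ and $\vartheta$ are at least $1/2$ apart, so $H$ has no critical point in $\mathcal S$.

**Lemma V.6** *(Geometry of the encoding):*

(i) For $|c|\le\frac14$, the set $\Omega_c$ is a ball and $\Omega_c\cap\{s\ge7\}$ is path connected.

(ii) Suppose $w=1$. There is a smooth, invariant, positive definite $V$ on $\Omega_{1/4}$ that equals $|x|^2$ for $s\le7$. There is also a smooth equivariant field $Y$, supported in $\{s\le11\}$ and equal to $-x$ near the origin, such that $L_YH>0$ on $\mathcal S$ and $L_YV<0$ on $\Omega_{1/4}\setminus\{0\}$.

(iii) Suppose $w\ne1$. Some loop in $\Omega_{1/4}\cap\{s=9\}$ is not freely homotopic within $\Omega_{-1/4}\cap\{s\ge3\}$ to any loop in $\{3\le s\le6\}$.

*Proof.* The isotopy in Lemma V.5 preserves $\beta$, so we may assume $\iota=j$ on $N$. We have $\Omega_c\cap\mathcal W=Q\times S^1$, where $Q$ is a domain in the variables $(s,q)$.

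As $s$ increases, the slice $\{\tau\ge\vartheta(s)+c\}$ of $Q$ is, up to collars, successively $\mathcal D$, $X$, $\iota(X)$, $X$, $\iota(X)$ and empty. Over the collars of $\partial X$ and $\iota(\partial X)$, the set $Q$ is the product of $\partial X$ with a planar region. The second and fifth stages are attached collars, which (F2) absorbs. Thus $Q$ is diffeomorphic to
$$\big((0,2]\times\mathcal D\big)\ \cup\ \big([2,8]\times\iota(X)\big)\ \cup\ \mathcal B,\qquad\mathcal B=[8,9]\times X, \tag{10}$$
with corners rounded. Near $s=7$, the diffeomorphism is the product of the identity in $s$ and a map in $q$. The three pieces are the body, the neck and the chamber.

Since $X$ is $j(X)$ with a collar, the chamber has the following description:

$(\ast)$ $\mathcal B$ is $[8,9]\times j(N)$ with one 1-handle attached away from the face $\{8\}\times j(N)$.

**We first show (i).** Connectedness is clear from (10). Let $Q'$ be the union of the body, $[2,8]\times j(N)$ and $\mathcal B$. By $(\ast)$ and (F2), $Q'$ is the body with one 1-handle. In particular, $\pi_1(\partial Q')=\pi_1(Q')=\langle b\rangle$.

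The rest of (10) is
$$[2,8]\times\iota(\mathcal T)\cong([2,8]\times D^1)\times D^{d-1},$$
where $D^k$ denotes the closed $k$-disk. It meets $Q'$ along $\partial([2,8]\times D^1)\times D^{d-1}$, so it is a 2-handle. Its attaching circle represents the image of $b_w$ when $\Pi$ is killed, which is $b$.

As $\dim\partial Q'=d\ge4$, (F1) and (F3) show that the two handles cancel. All these modifications take place in a compact subset of $(0,\infty)\times\mathcal D$. Multiplying by $S^1$ and extending by the identity shows that $\Omega_c$ is a ball.

**We next show (ii).** Let $\mathcal E$ be $\partial\mathcal B$ with the interior of $\{8\}\times j(N)$ removed. By $(\ast)$, $\mathcal E\cong N\#(S^1\times S^{d-1})$, and the inclusion $\mathcal E\to\mathcal B$ is an isomorphism on $\pi_1$.

The arcs $\iota\circ\ell$ and $j\circ\ell$ at height $8$ lie in $\mathcal E$. Since $b_w=b$, they are homotopic with fixed endpoints in $\mathcal B$, and hence in $\mathcal E$. By (F1), an isotopy of $\partial\mathcal B$ carries $\{8\}\times\iota(X)$ onto $\{8\}\times j(X)$. By (F2), $Q\cap\{s\ge7\}$ is therefore a cylinder over $X$ with its upper corner rounded.

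Explicitly, take $c=\frac14$. Then $Q\cap\{s\ge7\}$ is diffeomorphic to
$$U=\{(s,q):s\ge7,\ \beta(q)\ge\vartheta_*(s)\},$$
where $\vartheta_*=\frac34$ on $[7,8]$ and $\vartheta_*$ increases to infinity with positive derivative afterwards. The diffeomorphism preserves $s$ near $s=7$.

On $U$, the covector $ds$ is never a nonnegative multiple of $d\beta-\vartheta_*'\,ds$. Pull back $s^2$ from $U$ and extend it by $|x|^2$ for $s\le7$. This gives an invariant $V$ with no critical point other than the origin. By the preceding observation and (9), $dV$ is nowhere a positive multiple of $dH$ on $\partial\Omega_{1/4}$. So at each boundary point some vector decreases $V$ and increases $H$.

Use these vectors near $\partial\Omega_{1/4}$, the field $\nabla H$ elsewhere in $\mathcal S$, the field $-\nabla V$ in the interior of $\Omega_{1/4}$, and $-x$ near the origin. Combining them by a partition of unity and averaging over the circle gives $Y$.

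**Finally, we show (iii).** The slice of $\Omega_{1/4}$ at $s=9$ contains $X'$. Take a loop there whose $q$-component represents $bw$. On $\Omega_{-1/4}\cap\{s\ge3\}$ we have $q\in X$, and $q\in\iota(X)$ if also $s\le6$. It therefore suffices to show that $bw$ is not conjugate to an element of the subgroup generated by $\Pi$ and $b_w$.

An element of this subgroup is conjugate to an element of $\Pi$, to a power of $b$, or to a product
$$g_1b_w^{k_1}\cdots g_lb_w^{k_l},\qquad l\ge1,\quad g_i\in\Pi\setminus\{1\},\quad k_i\neq0.$$
Since $b_w^k=b\,w\,b^k\,w^{-1}b^{-1}$ and $w\ne1$, such a product is cyclically reduced with $6l$ syllables. The element $bw$ is cyclically reduced with two syllables. Conjugate cyclically reduced elements of a free product have equally many syllables [23, Ch. IV, Thm. 1.4], which proves the claim. ∎

### C. Proof of Theorem V.1

**First step: a reference closed loop.** Let $\chi\ge0$ be smooth, computable, and positive exactly on $(-\frac14,\frac14)$. Set
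$$G_0=G_1+\eta_0\,\chi(H)\nabla H .$$
By invariance and (9), $L_{G_1}H=0$. Hence
$$L_{G_0}H=\eta_0\,\chi(H)|\nabla H|^2. \tag{11}$$

Let $\mathcal N=\overline{\mathcal W}\cap\{3\le s\le6\}$ and $\hat\gamma=\gamma_\epsilon\circ\Psi_{G_0}$. For $\eta_0=0$, Lemma V.2 gives $\hat\gamma=\gamma$ near $\mathcal N$. By (8), a search finds a rational $\eta_0>0$ such that Lemma V.3 applies to $G_0$ and, on $\mathcal N$,
$$L_{G_0}\hat\gamma<0,\qquad\hat\gamma<18\ \text{ if }s=3,\qquad\hat\gamma>18\ \text{ if }s=6. \tag{12}$$
Write $\Psi=\Psi_{G_0}$, $F=F_{G_0}$ and $\hat H=H\circ\Psi^{-1}$. The map $\Psi$ is the identity on $\mathcal O=\{s<1\}$ and on $\{s>10\}$.

**Second step: the polynomial and the margin.** Let $\hat{\mathcal S}=\{|\hat H|\le\frac18\}$. By (11), $L_F\hat H>0$ there. Search for a rational polynomial $h_w$ in the original coordinates that tends to $-\infty$ at infinity and satisfies
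$$h_w>2\text{ on }\{\hat H\ge\tfrac18\},\quad h_w<-2\text{ on }\{\hat H\le-\tfrac18\},\quad L_Fh_w>2\text{ on }\hat{\mathcal S}. \tag{13}$$
One exists: approximate a large multiple of $\hat H$ in $C^1$ on a large ball, and subtract a high power of a suitable positive definite quadratic form. The conditions outside a large ball are checked with Tarski's algorithm.

We take $\delta_w\le1$ small enough that every $h$ in the statement satisfies (13) with $1$ in place of $2$. Next compute $\mu>0$ such that, for all these $h$ and whenever $|v-F(x)|\le\mu$,
$$dh(x)\cdot v>0\ \text{ if }x\in\hat{\mathcal S},\qquad d\gamma_\epsilon(x)\cdot v<0\ \text{ if }x\in\Psi(\mathcal N). \tag{14}$$
We also require the closed $\mu$-neighborhood of $\{\hat H\ge-\frac18\}$ to lie in $\{\hat H>-\frac3{16}\}$.

Compute an integer $L>\operatorname{Lip}F+1$ and the constant $c\ge1$ of Lemma V.4. Decrease $\delta_w$ so that $c\delta_w\le1$ and $24c\delta_w\le\mu$. Decrease it further so that a fixed quadratic Lyapunov function of a fixed linear stabilizer remains valid for (5). Passing between the original norm and $|\cdot|$ costs only a fixed factor. This completes the algorithm. It has not used the field $Y$, nor whether $w=1$.

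We can now prove (i). Each orbit of $F$ that crosses $\hat{\mathcal S}$ meets $\{h=0\}$ exactly once, transversally. Sliding along orbits shows that $\mathcal C$ is diffeomorphic to $\Psi(\Omega_0)$, which is a ball by Lemma V.6(i). Also,
$$\mathcal O\subset\Psi(\Omega_{1/8})\subset\mathcal C\subset\Psi(\Omega_{-1/8}). \tag{15}$$
Since $|\rho|\le\mu$ on $\{s\le12\}$, (14) shows that $k_{G_0}$ satisfies (2) for system (5).

**Third step: every state can be steered safely.** Write $G_0=Rx+Z(x)$, where $Z$ is equivariant. Given $y\in\Omega_{-1/8}$ and $\eta>0$, we construct a path $\nu$ in $\Omega_{-1/8}$ from $y$ to the origin with $|\dot\nu-Z(\nu)|\le\eta$.

First follow $Z$ plus a small positive multiple of $\nabla H$ until $H\ge\frac14$. This takes finite time, because $H$ has no critical point in $\mathcal S$. On $\Omega_{1/4}$ we have $Z=-\epsilon a(s)x$, which vanishes for $s\ge7$. If $s>7$, move slowly within $\Omega_{1/4}\cap\{s\ge7\}$ to a point with $s=7$, using Lemma V.6(i). Finally follow the radial field $Z-\eta x/|x|$ to the origin and stay there. By (9), this last segment lies in $\Omega_{1/4}$.

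The curve $\xi(t)=\Psi(e^{tR}\nu(t))$ starts at $\Psi(y)$ and satisfies $|\dot\xi-F(\xi)|\le\frac32\eta$. For small $\eta$, Lemma V.4(ii) gives a trajectory of (5) from $\Psi(y)$ that converges to the origin and has $|\dot x-F(x)|\le\mu$. By (14), it cannot leave $\mathcal C$ if it starts there. With (15), this proves (ii).

**Fourth step: the case $w=1$.** Take $V$ and $Y$ from Lemma V.6(ii), and let $G=G_0+\eta Y$ with $\eta>0$. By (11), $L_GH>0$ on $\mathcal S$. So every orbit from $\Omega_{-1/4}$ enters $\Omega_{1/4}$ and remains there. On that set,
$$L_GV=-2\epsilon\,a(s)|x|^2+\eta L_YV<0\qquad(x\ne0).$$
Near the origin, $G=Rx-\eta x$. Thus the origin is exponentially stable for $G$ and attracts $\Omega_{-1/4}$.

Choose $\eta$ so small that Lemma V.3 applies and
$$\operatorname{Lip}F_G\le L,\qquad|F_G-F|\le\mu/2,\qquad\{\hat H\ge-\tfrac3{16}\}\subset\Psi_G(\Omega_{-1/4}).$$
Apply Lemma V.4(i) to $F_G$. The resulting closed loop $\tilde F$ of (5) satisfies $|\tilde F-F|\le\mu$ on $\mathcal C$, so (2) holds by (14). The set $\Phi^{-1}(\mathcal C)$ lies within distance $\mu$ of $\mathcal C$, and hence in the region of attraction of $F_G$. Since $\Phi$ is bi-Lipschitz, the origin is exponentially stable for $\tilde F$ and attracts $\mathcal C$. Lemma II.3(i) now gives (iii).

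**Fifth step: the case $w\ne1$.** For $x\in\mathcal C$ write $y=\Psi^{-1}(x)$. If $3\le|y|\le6$, then $y\in\mathcal N$. Define
$$\Sigma=\{x\in\mathcal C:\ y\in\mathcal N,\ \gamma_\epsilon(x)=18\},$$
$$\mathcal C^+=\{x\in\mathcal C:\ y\in\mathcal N,\ \gamma_\epsilon(x)\ge18\}\cup\{x\in\mathcal C:\ |y|\ge6\}.$$
The set $\mathcal C^+$ is closed and misses $\mathcal O$. By (12), its boundary relative to $\mathcal C$ lies in $\Sigma$. Since $d\gamma_\epsilon\cdot B=0$, (14) gives, on $\Psi(\mathcal N)$ and for *every* input,
$$d\gamma_\epsilon\cdot(Ax+\rho+Bu)=d\gamma_\epsilon\cdot(F+\rho)<0 .$$
So a trajectory in $\mathcal C$ that meets $\Sigma$ leaves $\mathcal C^+$ immediately.

Suppose $P$ is a safe planner to $\mathcal O$. For $x\in\mathcal C^+$, let $t(x)<T$ be the first time at which $P(x,\cdot)$ meets $\Sigma$. This function is lower semicontinuous because $\Sigma$ is closed. It is upper semicontinuous because, shortly after $t(x)$, the trajectory and all nearby ones are outside $\mathcal C^+$.

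Therefore $(x,\sigma)\mapsto P(x,\sigma t(x))$, for $\sigma\in[0,1]$, deforms $\mathcal C^+$ within itself into $\Sigma$. Apply this deformation to the image under $\Psi$ of the loop in Lemma V.6(iii). By (15), we obtain a homotopy that the lemma excludes. This proves (iv). ∎

**Remark V.7** *(Equilibria do not reveal the obstruction):* For $\rho=0$ and every $w$, some smooth controller satisfies (2) and has an exponentially stable origin as its only equilibrium in $\mathcal C$. To see this, apply Lemma V.3 to $G=G_0-\eta x$, with $\eta$ small and the last term cut off beyond $s=10$. The two summands in $G=Rx+(G-Rx)$ are orthogonal. The first does not vanish on $\mathcal W$, and outside $\mathcal W$ the second is a negative multiple of $x$ for $s\le10$. •

## VI. Consequences for Converse Theorems

We first answer (Q3). Fix a closed Euclidean ball $\mathcal O_0\subset\mathcal O$ of rational radius, centered at the origin.

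**Corollary VI.1** *(No computable complexity bounds):* In Theorem V.1, let $A,B$ be rational, $\rho=0$ and $h=h_w$. The following quantities are finite when $w=1$, and neither is bounded on these instances by a computable function of $h_w$:

(i) the least degree of a polynomial $V$ that is positive definite on $\mathcal C$ and satisfies (3);

(ii) the least integer $\Lambda$ for which there is a $\Lambda$-Lipschitz safe planner with horizon $T\le\Lambda$ whose trajectories end in $\mathcal O_0$.

In particular, the Lipschitz constant of a safe stabilizing controller and its settling time to $\mathcal O_0$ cannot both be computably bounded.

*Proof.* (i) The closed loop $F_G$ of the fourth step is smooth, and it is linear and Hurwitz near the origin. If $\phi_t$ is its flow, then $V(x)=\int_0^\infty\|\phi_tx\|^2dt$ is smooth near $\mathcal C$ and a positive definite quadratic form near the origin. It satisfies $L_{F_G}V=-\|x\|^2$. A sufficiently close $C^2$ polynomial approximation, with zero value and differential at the origin, is positive definite on $\mathcal C$ and satisfies (3).

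If $w\ne1$, no function satisfies (3), by the proof of Lemma II.3(ii). For each fixed degree, the existence of $V$ is decidable by Tarski's theorem. A computable degree bound would therefore solve the word problem.

(ii) The flow of $F_G$ shows finiteness. We claim that, for given $w$ and $\Lambda$, the nonexistence of such a planner can be verified in finite time.

Introduce unknowns $T\in[0,\Lambda]$ and $P_{x,\sigma}\in\mathcal C$ for rational $x\in\operatorname{Int}\mathcal C$ and rational $\sigma\in[0,1]$. The latter stand for $P(x,\sigma T)$. Impose $P_{x,0}=x$, $P_{x,1}\in\mathcal O_0$, the Lipschitz inequalities, and
$$\big\|B^\perp\big(P_{x,\sigma'}-P_{x,\sigma}-(\sigma'-\sigma)TAP_{x,\sigma}\big)\big\|\le\|A\|\,\Lambda T^2(\sigma'-\sigma)^2,$$
where $B^\perp$ is the orthogonal projection with kernel $\operatorname{Im}B$.

A planner solves this system. Conversely, a solution extends to a Lipschitz map whose curves satisfy $B^\perp(\dot x-Ax)=0$ a.e., so it is a planner. By compactness, an infeasible system has a finite infeasible subsystem, and Tarski's algorithm finds one. This proves the claim.

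A computable bound on $\Lambda$ would thus allow us to enumerate the words with $w\ne1$, which is impossible. The last assertion follows from (ii) and Grönwall's inequality. ∎

Because the margin in Theorem V.1 is computable, the result passes to nonlinear plants.

**Theorem VI.2** *(Undecidability for nonlinear systems):* Let $f$ and $g$ in (1) be smooth and computable, with $n\ge6$ and $m<n$. Suppose that, near the origin, the columns of $g$ are independent and span an involutive distribution. Suppose also that $(df(0),g(0))$ is controllable. Then an algorithm maps each word $w$ to a strict CBF $h\in\mathbb Q[x]$ such that:

(i) $\mathcal C$ is a ball contained in the region of attraction of a smooth stabilizing controller;

(ii) from every point of $\mathcal C$ starts a trajectory that stays in $\mathcal C$ and converges to the origin;

(iii) a CLBF, a strictly compatible pair and a safe stabilizing controller each exist if and only if $w=1$.

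*Proof.* Compose the flows of the columns of $g$, starting from a complementary subspace. This gives a computable Frobenius chart in which the input distribution is constant. After an invertible change of input, the system reads
$$\dot y=Ay+\rho(y)+Bv,$$
with $\rho(0)=0$, $d\rho(0)=0$ and $(A,B)$ as in Theorem V.1. Compute $h_w$ and $\delta_w$ for this pair.

The scaling $y=\lambda x$ replaces $\rho$ by $\rho(\lambda x)/\lambda$. Find a rational $\lambda>0$ for which this map is $\delta_w$-Lipschitz on $\{|x|\le12\}$, and for which this ball lies in the region of attraction of a fixed smooth local stabilizer. Extend the map to $\mathbb R^n$ by composing it with the nearest-point projection onto the ball.

Next, search for a rational polynomial $h$ in the original coordinates with two properties. On $\{|x|\le11\}$, it is so $C^1$-close to $h_w$ that a cutoff of the difference, equal to it on $\{|x|\le10\}$, is an admissible perturbation in Theorem V.1. Outside $\{|x|<10\}$, it is negative and tends to $-\infty$. Such a polynomial exists by the approximation argument used for (13).

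The system agrees with (5) near $\mathcal C$. Hence the conclusions about safe trajectories, planners and controllers satisfying (2) carry over, with the controllers cut off away from $\mathcal C$. Lemma II.3 gives the statements about certificates. ∎

**Example VI.3** *(Mechanical systems):* Theorem V.1 applies to the point mass $\ddot q=u$ with $q\in\mathbb R^3$, and to a chain of six integrators. More generally, consider
$$M(q)\ddot q+c(q,\dot q)=S(q)u,$$
with smooth computable data, $M$ invertible and $S$ of full column rank. The input fields $(0,M^{-1}S)$ commute. Theorem VI.2 therefore applies whenever there are at least three degrees of freedom and the origin is an equilibrium with controllable linearization. △

## VII. Conclusions

For controllable linear systems and strictly safe balls, separate certificates always yield a joint one exactly when there are $n$ independent inputs. With fewer inputs, computable coefficients and $n\ge6$, the existence of a joint certificate is undecidable, even for robust instances in which every state can be steered safely to the origin. For each such plant, every algorithmic test is therefore wrong or inconclusive on some polynomial CBF. The restriction $n\ge6$ enters through (F1) and (F4). We have not settled decidability for $2\le n\le5$, for CBFs of bounded degree, or for input distributions that are not involutive.
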